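# A Sub-Gaussian Dichotomy for Self-Normalized Partial Sum Processes under φ-Mixing and Its Sharp ρ-Mixing Counterpart, with Applications to Regularly Varying Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strictly stationary sequence let $S_n=\sum_{i\le n}X_i$ and $V_n^2=\sum_{i\le n}X_i^2$. We prove a dichotomy for $\varphi$-mixing sequences, with no moment assumption and no mixing rate. Either $|S_n|/V_n$ tends to infinity in probability along a subsequence, or the supremum of the self-normalized partial sum process is sub-Gaussian uniformly in $n$. Under $\rho$-mixing with $\sum_j\rho(2^j)<\infty$, the dichotomy holds with bounded moments of all orders in place of Gaussian tails, and the marginal law alone decides it. This rate cannot be weakened, even for regularly varying sequences that are $\beta$-mixing arbitrarily fast. In both mixing classes, weak convergence of the self-normalized process in the Skorokhod $M_1$ topology implies convergence of all moments.

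## 1. Introduction

Basrak, Krizmanić and Segers (2012) established $M_1$ convergence of partial sum processes for weakly dependent regularly varying sequences whose extremes cluster with a common sign. Katsouris (2024) and Krizmanić (2024) treat the self-normalized process $S_{\lfloor n\,\cdot\rfloor}/V_n$ in this framework. Matsui, Mikosch and Wintenberger (2023) obtain one-dimensional limits by transform methods.

These results identify a weak limit. For independent data, self-normalization also turns heavy tails into Gaussian tails at every sample size. Katsouris (2024, Section 1.1) recalls this property, but the limit theorems for time series do not recover it. It can in fact be lost: Matsui, Mikosch and Wintenberger (2026) give dependent sequences whose limit ratios have infinite moments. This paper studies which mixing conditions preserve it.

### 1.1 Preliminary Theory

Three results describe the i.i.d. case. Giné, Götze and Mason (1997) proved that tightness of $S_n/V_n$ implies a uniform sub-Gaussian bound. Giné and Mason (1998) deduced a bounded law of the iterated logarithm. Griffin (2002) characterized tightness by Condition 1 below.

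For dependent data, the Gaussian-type tail estimates of Chen, Shao, Wu and Xu (2016) and Fan, Grama, Liu and Shao (2020) use block normalizers, moments of order above two, and quantitative decay of dependence. The invariance principle of Balan and Kulik (2009) for $\varphi$-mixing sequences needs attraction to the normal law and a mixing rate.

We extend the i.i.d. theory to arbitrary marginal laws. Suppose that no subsequence of $|S_n|/V_n$ tends to infinity in probability. Then $P(\max_{k\le n}|S_k|>xV_n)$ has the following bounds, uniformly in $n$.

| Dependence | Bound |
|---|---|
| $\varphi$-mixing, at any rate | $Ce^{-cx^2}$ |
| function of a $\rho$-mixing Markov chain | $Ce^{-cx^2}$ |
| $\rho(k)\le Ce^{-ck^\gamma}$, $0<\gamma<1$ | $Ce^{-cx^{2\gamma}}$ |
| $\sum_j\rho(2^j)<\infty$ | $C_qx^{-q}$ for every $q$ |

The exponent $2\gamma$ in the third row and the summability condition in the fourth are optimal.

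Our truncation is that of Griffin and Kuelbs (1989) and Shao (1997). The stopping arguments under $\varphi$-mixing are in the manner of Peligrad (1985). The main new tool is Lemma 3, which decouples a forward stopping time from a backward one under $\rho$-mixing. It also removes a rate condition from the Rosenthal inequality of Shao (1995).

Section 2 contains notation and maximal inequalities, Section 3 the main results, and Section 4 applications. The proofs for Sections 2 and 3 are in the Appendix.

## 2. Stationary mixing sequences

Throughout, $(X_i)_{i\in\mathbb Z}$ is real and strictly stationary, with $P(X_0\ne0)>0$. With the convention $0/0=0$, put
$$T_n=\frac{|S_n|}{V_n},\qquad M_n=\max_{k\le n}\frac{|S_k|}{V_n},\qquad M_n^*=\max_{n\le l\le 2n}M_l .$$
By the Cauchy–Schwarz inequality, $M_n\le\sqrt n$. The positive constants $c,C$ may change from line to line.

### 2.1 Truncation and regular variation

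For $b>0$ let
$$U_k^b=\sum_{i=1}^k\frac{X_i}{b}\mathbf 1_{\{|X_i|\le b\}},\qquad W_k^b=\sum_{i=1}^k\Big(\frac{X_i^2}{b^2}\wedge1\Big),\qquad h(b)=EW_1^b .$$
Also let $W_k^0=\#\{1\le i\le k:X_i\neq0\}$ and $h(0)=P(X_0\ne0)$. The function $h$ is positive, continuous and non-increasing on $[0,\infty)$, and tends to $0$.

**Condition 1.** $K_1:=\sup_{b>0}|EU_1^b|/h(b)<\infty$.

**Condition 2.** $K_2:=\sup\{E(U_k^b)^2:\ b>0,\ kh(b)\le1\}<\infty$.

**Condition 3.** $\liminf_{b\to\infty}P(|X_0|>b)/h(b)>0$.

**Remark 1.** Conditions 1 and 3 involve only the marginal law. Suppose that $P(|X_0|>x)$ is regularly varying with index $-\alpha$, where $\alpha\in(0,2)$. By Karamata's theorem, Condition 3 holds. So does Condition 1 if $\alpha<1$, if $\alpha>1$ and $EX_0=0$, or if $X_0$ is symmetric.

**Lemma 1.** We have $M_n^*\le (W^0_{2n})^{1/2}$. For $b>0$, on the event $\{W_n^b>0\}$,
$$M_n^*\le \frac{\max_{k\le2n}|U_k^b|}{(W_n^b)^{1/2}}+(W_{2n}^b)^{1/2}. \tag{2.1}$$
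On $\{W_n^b<1\}$, which has probability at least $1-nh(b)$, we have $V_n<b$ and $|U_n^b|\le T_n$.

### 2.2 Dependence conditions

Let $\mathcal F_s^t=\sigma(X_i:s\le i\le t)$ and
$$\varphi(k)=\sup\{|P(B\mid A)-P(B)|:A\in\mathcal F_{-\infty}^0,\ P(A)>0,\ B\in\mathcal F_k^\infty\},$$
$$\rho(k)=\sup\{|\mathrm{Corr}(F,G)|:F\in L^2(\mathcal F_{-\infty}^0),\ G\in L^2(\mathcal F_k^\infty)\}.$$
Let $\beta(k)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. The sequence is $\varphi$-, $\rho$- or $\beta$-mixing when the corresponding coefficient tends to zero. One has $\beta\le\varphi$ and $\rho\le2\sqrt\varphi$ (Bradley, 2005).

We use the case $q=2$ of Shao (1995, Theorem 1.1). If $\sum_j\rho(2^j)<\infty$ and $Y_i=f(X_i)$ is centered, then
$$E\max_{k\le n}(Y_1+\dots+Y_k)^2\le Cn\,EY_0^2, \tag{2.2}$$
where $C$ depends only on $\rho(\cdot)$.

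### 2.3 Maximal inequalities

For $Y_i=f(X_i)$ define
$$D_n(Y)=\max_{0\le s\le t\le n}\sum_{s<i\le t}Y_i .$$

**Lemma 2.** Suppose that $\varphi(m)\le1/16$, that $|Y_i|\le1$, and that $P(|Y_1+\dots+Y_k|>K)\le1/8$ for all $k\le\ell$. Then, with $C_0=24K+18m$,
$$\|D_\ell(Y)\|_2\le C_0,\qquad P(D_{J\ell}(Y)>C_0J)\le e^{-J}\quad(J\ge1).$$

Under $\rho$-mixing, conditional probabilities at a stopping time cannot be bounded uniformly. The next lemma is a substitute. Put
$$R(g)=2\sum_{j\ge0:\ 2^{j+2}>g}\rho(2^j).$$

**Lemma 3.** Assume $\sum_j\rho(2^j)<\infty$. Let $\sigma\in\{1,\dots,n,+\infty\}$ and $\tau\in\{-\infty,1,\dots,n\}$ satisfy $\{\sigma=s\}\in\mathcal F_{-\infty}^s$ and $\{\tau=t\}\in\mathcal F_t^\infty$. Put $a=P(\sigma<\infty)$ and $a'=P(\tau>-\infty)$. For integers $g\ge2$,
$$P(\tau-\sigma\ge g)\le aa'+R(g)\sqrt{aa'}.$$

**Corollary 1.** Assume $\sum_j\rho(2^j)<\infty$. Let $p(x)=P(D_n(Y)>x)$ and $Y^*=\max_{i\le n}|Y_i|$. For $x\ge0$ and integers $g\ge2$,
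$$P\Big(D_n(Y)>2x+g\max_{i\le n}Y_i^+\Big)\le p(x)\big(p(x)+R(g)\big). \tag{2.3}$$
If $EY_0=0$ and $q\ge2$, then
$$E\max_{k\le n}|Y_1+\dots+Y_k|^q\le C_q\big\{(nEY_0^2)^{q/2}+E(Y^*)^q\big\}, \tag{2.4}$$
where $C_q$ depends only on $q$ and $\rho(\cdot)$.

**Remark 2.** Inequality (2.3) is of Hoffmann-Jørgensen type. In Shao (1995), the last term of (2.4) appears as $nE|Y_0|^q\exp\{C\sum_{j\le\log_2 n}\rho^{2/q}(2^j)\}$. For $q>2$ this exponential factor need not be bounded under our assumption.

## 3. Tail Bounds for Self-Normalized Partial Sum Processes

### 3.1 Tail Bounds under φ-Mixing

**Theorem 1.** Let $(X_i)$ be $\varphi$-mixing. The following are equivalent.

1. No subsequence of $(T_n)$ tends to infinity in probability.
2. The sequence $(T_n)$ is tight.
3. Condition 2 holds.
4. There are $c,C>0$ such that $P(M_n^*>x)\le Ce^{-cx^2}$ for all $n\ge1$ and $x>0$.

The constants in statement 4 can be chosen to depend only on $K_2$ and on an integer $m$ with $\varphi(m)\le1/16$. When the statements hold,
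$$\limsup_{n\to\infty}\frac{M_n}{\sqrt{\log\log n}}<\infty\quad\text{almost surely}.$$

For heavy tails the criterion involves only the marginal law, still without a mixing rate.

**Theorem 2.** Let $(X_i)$ be $\varphi$-mixing. Assume either Condition 3 or $\sum_j\rho(2^j)<\infty$. Then the statements of Theorem 1 are equivalent to Condition 1.

Rate-free limit theory for $\varphi$-mixing sequences under related marginal conditions goes back to Grin' (1990) and Berkes and Philipp (1998).

### 3.2 Tail Bounds under ρ-Mixing

**Theorem 3.** Assume $\sum_j\rho(2^j)<\infty$. If Condition 1 fails, then $T_n\to\infty$ in probability along a subsequence. If Condition 1 holds, the following bounds are valid for all $n\ge1$ and $x>0$.

(a) $P(M_n^*>x)\le C_qx^{-q}$ for every $q\geq2$.

(b) If $\rho(k)=O(e^{-ak^\gamma})$ for some $a>0$ and $\gamma\in(0,1)$, then $P(M_n^*>x)\le Ce^{-cx^{2\gamma}}$.

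(c) If $X_i=f(\xi_i)$ for a stationary $\rho$-mixing Markov chain $(\xi_i)$, then $P(M_n^*>x)\le Ce^{-cx^2}$.

Thus, under the summability condition, $S_n/V_n$ is tight exactly when it is tight for i.i.d. observations with the same marginal law.

### 3.3 Sharpness of the Mixing Conditions

**Theorem 4.** Fix $\alpha\in(0,2)$. In each case below there is a strictly stationary, symmetric sequence, jointly regularly varying with index $\alpha$, with the stated properties.

(a) Given $\gamma\in(0,1)$, one has $\rho(k)\le Ce^{-ck^\gamma}$ and
$$\liminf_{n\to\infty}P(T_n>x)\ge ce^{-Cx^{2\gamma}}\qquad(x\ge1).$$

(b) Let $r$ be a positive non-increasing sequence with $\sum_jr(2^j)=\infty$, and let $\tilde r$ be any positive sequence. Then $\rho(k)\le r(k)$ and $\beta(k)\le\tilde r(k)$ for all $k\geq1$. The process $S_{\lfloor n\cdot\rfloor}/V_n$ converges in the $J_1$ topology to the same limit as for i.i.d. symmetric observations of index $\alpha$. Nevertheless,
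$$\sup_nET_n^2=\infty .$$

## 4. Main Applications

**Corollary 2.** Suppose that $(X_i)$ is $\varphi$-mixing or that $\sum_j\rho(2^j)<\infty$. Suppose also that $S_{\lfloor n\cdot\rfloor}/V_n\xrightarrow{d}Z$ in $D[0,1]$ with the $M_1$ topology. Then
$$E\,\Phi(S_{\lfloor n\cdot\rfloor}/V_n)\to E\,\Phi(Z)$$
for every $M_1$-continuous $\Phi$ of polynomial growth in $\|x\|_\infty$. In the $\varphi$-mixing case, growth $\exp(C\|x\|_\infty^p)$ with $p<2$ is allowed, and $\|Z\|_\infty$ is sub-Gaussian.

*Proof.* The maps $x\mapsto x(1)$ and $x\mapsto\|x\|_\infty$ are $M_1$-continuous. Hence $(T_n)$ is tight, and Theorem 1 or Theorem 3 gives uniform integrability. The tail bound passes to $\|Z\|_\infty$ by the portmanteau theorem. ∎

**Example 1 (Regularly varying sequences).** In each of the three cases of Remark 1, $\varphi$-mixing alone gives the sub-Gaussian bound. No anticlustering, small values or same-sign condition is needed.

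For sequences in either mixing class, Corollary 2 upgrades any $M_1$ limit theorem for $S_{\lfloor n\cdot\rfloor}/V_n$, such as that of Katsouris (2024) for $\alpha<1$, to convergence of moments. The limit $L_1(\cdot)/\sqrt{L_2(1)}$ is described there as $\alpha$-stable. In these classes it has all moments, so it is only a ratio built from stable processes.

**Example 2 (A distribution-free inequality).** Let $X_i=f(\xi_i)$, where $(\xi_i)$ is a stationary Markov chain with $\sup_z\|P^t(z,\cdot)-\pi\|_{TV}\le1/16$. Assume only that the marginal law of $X_0$ is symmetric. Then, with absolute constants,
$$P\Big(\max_{k\le n}|S_k|>xV_n\Big)\le Ce^{-cx^2/t}.$$

To see this, split the indices into residue classes modulo $t$. Each subsequence has $\varphi(k)\le8^{-k}/2$, so $\sum_k\rho(k)\le1$ and $E(U_k^b)^2\le3kh(b)$. Theorem 1 applies with $m=1$ and $K_2\le3$. If $M^{(1)},\dots,M^{(t)}$ are the self-normalized maxima of the classes, then $M_n^2\le\sum_j(M^{(j)})^2$ by Cauchy–Schwarz. Jensen's inequality gives $E\exp(cM_n^2/t)\le C$.

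This covers every function of $t$ consecutive i.i.d. innovations that has a symmetric law.

**Example 3 (Stochastic volatility).** Let $X_i=e^{G_i}Z_i$, where $(G_i)$ is a stationary Gaussian autoregression of order one with coefficient $a$. Let $(Z_i)$ be i.i.d., independent of $(G_i)$, and regularly varying with index $\alpha$. Assume that $\alpha\in(0,1)$, or that $\alpha\in(1,2)$ and $EZ_0=0$.

The chain $(G_i,Z_i)$ has $\rho(k)=|a|^k$. By Breiman's lemma and Remark 1, Condition 1 holds. Theorem 3(c) gives uniform Gaussian tails, with no symmetry assumption on the noise.

## 5. Conclusion

The implication from tightness to Gaussian tails holds under $\varphi$-mixing at any rate. Under $\rho$-mixing, summability of $\rho(2^j)$ is the exact rate condition under which tightness always implies bounded moments. No positive rate of $\beta$-mixing suffices, so models known only to be $\beta$-mixing need separate arguments. We have not decided whether Theorem 3(b) holds at $\gamma=1$ outside the Markov case.

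## Appendix A. Proofs of Main Results in Section 2

### A.1 Proof of Lemma 1

For $k\le l$, Cauchy–Schwarz gives
$$\sum_{i\le k}|X_i|\mathbf 1_{\{|X_i|>b\}}\le (W_k^b)^{1/2}V_l.$$
Taking $b=0$ proves the first claim. For $b>0$ we obtain $|S_k|\le b|U_k^b|+(W_k^b)^{1/2}V_l$. Since $V_l^2\ge b^2W_l^b$, (2.1) follows.

If $W_n^b<1$, then $|X_i|<b$ for all $i\le n$. Hence $S_n=bU_n^b$ and $V_n<b$. The probability bound is Markov's inequality. ∎

### A.2 Proof of Lemma 2

Write $\Sigma_k=Y_1+\dots+Y_k$, and let $\sigma$ be the first $k$ with $|\Sigma_k|>2K+m$. Given $\sigma=s\le\ell$, the event $|\sum_{s+m\le i\le\ell}Y_i|\le K$ has conditional probability at least $3/4$, and it forces $|\Sigma_\ell|>K$. Thus $P(\sigma\le\ell)\le1/6$. With $K'=4K+2m$, it follows that
$$P(D_\ell(Y)>K')\le1/4 .$$

Let $D(s,t]$ be the largest sum of $Y_i$ over a subinterval of $(s,t]$, the empty interval included. It is subadditive over adjacent intervals.

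Fix a block $(s,s+\ell]$ and put $\sigma_0=s$. Let $\sigma_{j+1}$ be the first $t\le s+\ell$ with $D(\sigma_j+m-1,t]>K'$, or $\infty$ if there is none. Given the past up to a finite $\sigma_j$, the time $\sigma_{j+1}$ is finite with probability at most $1/4+\varphi(m)\le1/2$. So $G=\min\{j:\sigma_j=\infty\}$ satisfies
$$P(G>j\mid\mathcal F_{-\infty}^s)\le2^{-j}.$$
Hence $EG^2\le6$ and $E[(4/3)^G\mid\mathcal F_{-\infty}^s]\le2$.

The stopping times cut the block into $G$ pieces, on each of which $D\le K'+m$. Therefore $D(s,s+\ell]\le(K'+m)G$, which proves the $L^2$ bound. For $J$ consecutive blocks, successive conditioning gives
$$P(G_1+\dots+G_J>6J)\le\big(2(3/4)^6\big)^J\le e^{-J}.$$
Since $C_0=6(K'+m)$, the proof is complete. ∎

### A.3 Proof of Lemma 3

We use the Whitney decomposition of the region above the diagonal. Let $I_{j,l}=[l2^j,(l+1)2^j)$. For positive integers $s,t$ with $t-s\ge2$, let $j$ be the largest integer such that
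$$\lfloor t/2^j\rfloor-\lfloor s/2^j\rfloor\ge2 .$$
This difference is then $2$ or $3$. The rule partitions all such pairs $(s,t)$ into disjoint squares $I_{j,l}\times I_{j,l+d}$ with $d\in\{2,3\}$. A square that meets $\{t-s\ge g\}$ has $2^{j+2}>g$.

The two sides $I,I'$ of a square of level $j$ are at distance at least $2^j$. Hence
$$P(\sigma\in I,\tau\in I')\le P(\sigma\in I)P(\tau\in I')+\rho(2^j)\sqrt{P(\sigma\in I)P(\tau\in I')}.$$
By disjointness, the product terms sum to at most $aa'$. For fixed $j$ and $d$, Cauchy–Schwarz bounds the sum over $l$ of the square roots by $\sqrt{aa'}$. Summing over $d$ and $j$ finishes the proof. ∎

### A.4 Proof of Corollary 1

Consider the subintervals of $[1,n]$ on which the sum of the $Y_i$ exceeds $x$. Let $\sigma$ be their smallest right endpoint and $\tau$ their largest left endpoint. These times satisfy the assumptions of Lemma 3, with $a=a'=p(x)$.

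Put $y=\max_{i\le n}Y_i^+$, and suppose that the sum over $[s,t]$ exceeds $2x+gy$. Let $u$ be the first index at which the sum over $[s,u]$ exceeds $x$. That sum is at most $x+y$, and the next $g-1$ terms contribute at most $(g-1)y$. So the sum over $[u+g,t]$ exceeds $x$, and $\tau-\sigma\ge g$. This proves (2.3).

For (2.4) we may assume $E|Y_0|^q<\infty$. By (2.3),
$$p(3x)\le p(x)(p(x)+R(g))+P(gY^*>x).$$
Choose $g$ with $R(g)\le3^{-q}/4$. By (2.2), $p(x_0)\le3^{-q}/4$ for $x_0=C(nEY_0^2)^{1/2}$ with $C$ large. Integrating against $qx^{q-1}dx$ gives
$$3^{-q}ED_n(Y)^q\le x_0^q+\tfrac12\,3^{-q}ED_n(Y)^q+g^qE(Y^*)^q .$$
Rearrange, and apply the same argument to $-Y$. ∎

## Appendix B. Proofs of Main Results in Section 3

Given $n$ and $\mu\ge1$, the *level of $(n,\mu)$* is a number $b>0$ with $nh(b)=\mu$ if $nh(0)>\mu$, and is $b=0$ otherwise. In both cases $nh(b)\le\mu$. We drop $b$ from the notation when it is fixed.

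### B.1 Proof of Theorem 1

The implications $4\Rightarrow2\Rightarrow1$ are immediate.

**Step 1: $1\Rightarrow3$.** There are $K,\varepsilon>0$ such that $P(T_n\le K)\ge2\varepsilon$ for all $n$. Otherwise we could find $n_j$ with $P(T_{n_j}\le j)<1/j$. Then $n_j\to\infty$ because $T_n\le\sqrt n$, which contradicts statement 1. By Lemma 1, for every $b>0$,
$$P(|U_k|\le K)\ge\varepsilon\qquad\text{whenever }kh\le\varepsilon. \tag{B.1}$$

Let $Q(\zeta,L)=\sup_xP(x\le\zeta\le x+L)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that for i.i.d. variables, with an absolute constant $A$,
$$Q(\zeta_1+\dots+\zeta_J,L)\le A\,\{J(1-Q(\zeta_1,L))\}^{-1/2}.$$
Put $\delta=\varepsilon\wedge\frac18$. Choose $J$ with $4A^2/(J\varepsilon^2)<\delta$, and then $g$ with $J\varphi(g)\le\varepsilon/2$. Set $L=2(K+Jg)$ and $\eta=\varepsilon/(2J)$. None of these depends on $b$.

Let $g\le k\le\eta/h$. Split $U_{J(k+g)}$ into $J$ blocks of length $k$, each followed by a gap of length $g$. The gaps contribute at most $Jg$ in absolute value. The joint law of the block sums is within $J\varphi(g)$, in total variation, of that of independent copies $\zeta_1,\dots,\zeta_J$ of $U_k$. By (B.1), applied at $J(k+g)$,
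$$Q(\zeta_1+\dots+\zeta_J,L)\ge\varepsilon/2 .$$
Hence $Q(U_k,L)>1-\delta$. By (B.1) again, an interval of probability greater than $1-\delta$ must meet $[-K,K]$. Thus
$$P(|U_k|>K+L)\le1/8 .$$
This bound is trivial for $k<g$.

Lemma 2, applied with both signs, now bounds $\|U_k\|_2$ for $k\le\max(1,\lfloor\eta/h\rfloor)$, uniformly in $b$. Any $k\le1/h$ is a sum of at most $2/\eta+1$ such lengths. Condition 2 follows from the triangle inequality.

**Step 2: $3\Rightarrow4$.** In this step all constants depend only on $K_2$ and $m$. Let $b$ be the level of $(n,\mu)$, and put $\ell=\lfloor1/h\rfloor$ and $J=\lceil4\mu\rceil$. Then $J\ell\ge2n$.

For $k\le\ell$ we have $P(W_k>8)\le1/8$. If $b>0$, we also have $P(|U_k|>\sqrt{8K_2})\le1/8$. By Lemma 2, outside an event of probability at most $3e^{-\mu}$,
$$W_{2n}\le C\mu\qquad\text{and, if }b>0,\qquad\max_{k\le2n}|U_k|\le C\mu. \tag{B.2}$$

For $b>0$ we also need a lower bound on $W_n$. Let $C_1=24+18m$ and $\ell'=\lfloor C_1/h\rfloor+1$, so that $EW_{\ell'}>C_1$. Then $P(W_{\ell'}>1)>1/8$, since otherwise Lemma 2 with $K=1$ would give $EW_{\ell'}\le C_1$.

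The interval $[1,n]$ contains $J'=\lfloor\mu/(C_1+m+1)\rfloor$ consecutive blocks of length $m+\ell'$. Given the preceding blocks, each contributes more than $1$ to $W_n$ with probability at least $1/16$. So $W_n$ stochastically dominates a binomial variable with parameters $J'$ and $1/16$. Chernoff's bound gives
$$P(W_n\le J'/32)\le e^{-J'/128}. \tag{B.3}$$

Lemma 1, (B.2) and (B.3) give $P(M_n^*>C\sqrt\mu)\le4e^{-c\mu}$ for all $n$ and all $\mu\ge C_1+m+1$. Statement 4 follows after enlarging $C$ to cover small $x$.

Finally, apply statement 4 with $n=2^j$ and $x^2=(2/c)\log j$. The Borel–Cantelli lemma gives the iterated logarithm bound. ∎

### B.2 Proof of Theorem 2

Put $\ell(b)=\lfloor1/h(b)\rfloor\ge1/(2h(b))$. Taking $k=\ell(b)$ shows that Condition 2 implies Condition 1. For the converse it suffices to bound
$$s(b)=\max_{k\le\ell(b)}(\mathrm{Var}\,U_k^b)^{1/2}$$
uniformly in $b$. If $\sum_j\rho(2^j)<\infty$, this follows from (2.2).

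Assume Condition 3. There is then $\kappa\in(0,1)$ with $P(|X_0|>b)\ge\kappa h(b)$ for all $b>0$. The function
$$H(b)=b^2h(b)=\int_0^b2uP(|X_0|>u)\,du$$
satisfies $H'(b)\ge2\kappa H(b)/b$ almost everywhere. Hence, for $A\ge1$,
$$h(b/A)\le A^{2-2\kappa}h(b),\qquad \ell(b)\le2A^{2-2\kappa}\ell(b/A). \tag{B.4}$$

Choose $\omega>1/2$ with $\omega(2-2\kappa)<1$, and $g$ with $\theta:=(2+2\rho(g))^{1/2}\le2^\omega$. For $Y_i=f(X_i)$ with $|Y_i|\le1$, let $s_k$ be the largest standard deviation of a sum of at most $k$ consecutive terms. Removing up to $g$ terms after the $k$th shows that $s_{2k}\le\theta s_k+g$. Therefore
$$s_{2^jk}\le2^{j\omega}(s_k+3g). \tag{B.5}$$

Now $|U_k^b-A^{-1}U_k^{b/A}|\le W_k^{b/A}$. For $k\le\ell(b)$, Lemma 2 and (B.4) give $\|W_k^{b/A}\|_2\le CA^2$. Combining this with (B.4) and (B.5),
$$s(b)\le A^{-1}(4A^{2-2\kappa})^\omega\big(s(b/A)+3g\big)+CA^2 .$$
For a large fixed $A$ this gives $s(b)\le\frac12s(b/A)+C'$. Since $s(b)\le1/h(1)$ for $b\le1$, iteration shows that $s$ is bounded. ∎

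### B.3 Proof of Theorem 3

**Step 1: divergence.** Suppose that $e_j=|EU_1^{b_j}|$ and $h_j=h(b_j)$ satisfy $e_j/h_j\to\infty$. Then $h_j\to0$. For $n_j=\lceil(e_jh_j)^{-1/2}\rceil$ we have $n_jh_j\to0$ and $n_je_j\to\infty$. By (2.2), $|U_{n_j}^{b_j}|\to\infty$ in probability. By Lemma 1, so does $T_{n_j}$.

**Step 2: reduction and part (a).** Assume Condition 1. Since $M_n^*\le\sqrt{2n}$, it is enough to consider $1\le\mu\le2n$. Let $b$ be the level of $(n,\mu)$.

Let $Y_i$ denote the centered summands of $\pm W$ or, when $b>0$, of $\pm U$. Then $|Y_i|\le2$ and $EY_0^2\le\mu/n$. Write $\Sigma_k=Y_1+\dots+Y_k$. Let $\mathcal E$ be the event that, for each of these at most four choices,
$$\Sigma_k\le\frac\mu4+\frac{k\mu}{4n}\qquad\text{for all }k\le2n .$$

On $\mathcal E$ we have $W_{2n}\le3\mu$. If $b>0$, we also have $W_n\ge\mu/2$ and $\max_{k\le 2n}|U_k|\le(2K_1+1)\mu$. By Lemma 1, $M_n^*\le C\sqrt\mu$ on $\mathcal E$.

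It remains to bound $P(\mathcal E^c)$ for large $\mu$. Inequality (2.4) gives $P(\mathcal E^c)\le C_q\mu^{-q/2}$, which proves (a).

**Step 3: part (b).** Put $\bar Y_i=\frac12(Y_i-\frac{\mu}{4n})\le1$ and $p(x)=P(D_{2n}(\bar Y)>x)$. We must show that $p(\mu/8)\le e^{-c\mu^\gamma}$.

Let $x_0=\mu^{1-\gamma}$. Cover $[1,2n]$ by at most $3\mu$ consecutive blocks of length $\lceil x_0n/\mu\rceil$. Call a block good if all its subinterval sums of $Y_i$ are at most $x_0/4$. By (2.4), a block fails to be good with probability at most $C_qx_0^{-q/2}$.

Suppose that all blocks are good. An interval containing exactly $j$ whole blocks has $Y$-sum at most $(j+2)x_0/4$, while the subtracted drift is at least $jx_0/4$. Hence $D_{2n}(\bar Y)\le x_0$. Taking $q>2/(1-\gamma)$, we get $p(x_0)\le\frac12e^{-1}$ for large $\mu$.

Since $R(g)\le Ce^{-cg^\gamma}$, there are integers $2\le g_k\le C2^{k/\gamma}$ with $R(g_k)\le\frac12e^{-2^k}$. Put $x_{k+1}=2x_k+g_k$. By (2.3) and induction, and because $\gamma<1$,
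$$p(x_k)\le\tfrac12e^{-2^k},\qquad x_k\le2^k\mu^{1-\gamma}+C2^{k/\gamma}.$$
Take the largest $k$ with $2^k\le c'\mu^\gamma$, where $c'$ is small enough to ensure $x_k\le\mu/8$. This proves (b).

**Step 4: part (c).** We first derive a Bernstein bound of the type due to Lezaud (1998). Let $\pi$ be the stationary law. The chain's $\rho$-coefficient at lag $k$ is the norm of its $k$-step transition operator on centered functions in $L^2(\pi)$. It therefore decays exponentially. Choose $m$ such that the $m$-step operator $\mathsf P$ has norm at most $1/4$ on centered functions.

Write $Y_i=y(\xi_i)$ and $s=\|y\|_2$, and let $|t|\le1/4$. Define $u_0=1$ and $u_{k+1}=e^{ty}\mathsf Pu_k$. Put $a_k=\pi(u_k)$ and $v_k=u_k-a_k$. Then $a_k=E\exp(t\sum_{i=1}^kY_{mi})$, and
$$\|v_{k+1}\|_2\le2|t|sa_k+\tfrac12\|v_k\|_2,\qquad a_{k+1}\le(1+t^2s^2)a_k+\tfrac12|t|s\|v_k\|_2 .$$
By induction, $\|v_k\|_2\le4|t|s\max_{j\le k}a_j$ and $a_k\le e^{3kt^2s^2}$. Hölder's inequality over the residue classes modulo $m$, followed by Chernoff's bound, gives
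$$P(|\Sigma_{2n}|>x)\le2e^{-cx^2/\mu},\qquad0\le x\le\mu .$$

To pass to the maximum, put
$$\psi(x)=P\Big(\max_{k\le2n}|\Sigma_k|>x\Big)\vee P\Big(\max_{0\le k\le2n}|\Sigma_{2n}-\Sigma_k|>x\Big).$$
Let $32\le x\le\mu$. Let $\sigma$ be the first $k\le2n$ with $|\Sigma_k|>x$, and $\tau$ the last $t\le 2n$ with $|\Sigma_{2n}-\Sigma_{t-1}|>3x/4$. If $\sigma<\infty$ and $|\Sigma_{2n}|\le x/8$, then $\tau-\sigma\ge\lfloor x/16\rfloor$, because $|Y_i|\le2$. The same argument applies in reversed time.

Since $R(\lfloor x/16\rfloor)\le Ce^{-cx}\le Ce^{-cx^2/\mu}$, Lemma 3 yields
$$\psi(x)\le\psi(3x/4)^2+Ce^{-cx^2/\mu}.$$
Put $x_k=(4/3)^kB\sqrt\mu$. For a large constant $B$, (2.2) and induction give $\psi(x_k)\le\frac12\exp\{-(16/9)^k\}$ as long as $x_k\le\mu$. Hence $\psi(\mu/4)\le e^{-c\mu}$ for large $\mu$, which proves (c). ∎

### B.4 Proof of Theorem 4

**Step 1: Poisson cluster sequences.** A *cluster* is a pair $(z,A)$, where $z\in\mathbb R$ and $A\subset\mathbb Z$ is finite and non-empty. Let $\Lambda$ be a measure on clusters that is invariant under shifts of $A$ and under $z\mapsto-z$, with $\Lambda(0\in A)<\infty$. For a Poisson process $\Pi$ with intensity $\Lambda$, the sequence
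$$X_t=\sum_{(z,A)\in\Pi}z\,\mathbf 1_{\{t\in A\}}$$
is stationary and symmetric. We need three facts about it.

*The $\rho$-coefficient.* Let $H_-\subset L^2(\Lambda)$ consist of the functions of $(z,A\cap(-\infty,0])$ that vanish when this intersection is empty. Define $H_+$ in the same way with $[k,\infty)$. Then
$$\rho(k)\le\varrho:=\sup\Big\{\int fg\,d\Lambda:\ f\in H_-,\ g\in H_+,\ \|f\|_2=\|g\|_2=1\Big\}. \tag{B.6}$$
Indeed, the past is a function of the Poisson process of pairs $(z,A\cap(-\infty,0])$. By the chaos expansion (Last and Penrose, 2018, Chapter 18), a centered square integrable function of the past is an orthogonal sum of multiple integrals with kernels $f_j\in H_-^{\otimes j}$, $j\ge1$. A function of the future likewise has kernels $g_j\in H_+^{\otimes j}$. Their covariance is $\sum_jj!\langle f_j,g_j\rangle$, and $|\langle f_j,g_j\rangle|\le\varrho^j\|f_j\|_2\|g_j\|_2$. Cauchy–Schwarz gives (B.6).

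*The $\beta$-coefficient.* In forming the future, replace the clusters that meet both half-lines by an independent copy. The result is independent of the past. Hence
$$\beta(k)\le2\Lambda(\min A\le0,\ \max A\ge k). \tag{B.7}$$

*One large cluster.* Suppose that $P(|S_n|\vee V_n\le y)\ge3/4$. Let $\Gamma$ be a set of clusters with $A\subset[1,n]$ and $|z|\sqrt{|A|}\ge y$, such that $\Lambda(\Gamma)\le1/4$. For every non-decreasing $\psi\ge0$,
$$E\psi(T_n)\ge\frac14\int_\Gamma\psi\Big(\frac{\sqrt{|A|}-1}2\Big)d\Lambda. \tag{B.8}$$
To prove this, compute $S_n$ and $V_n$ without the clusters in $\Gamma$. With probability at least $1/2$ both are at most $y$ in absolute value. Independently, $\Gamma$ contains exactly one cluster, with density $e^{-\Lambda(\Gamma)}\ge1/2$ relative to $\Lambda$. On these events $|S_n|\ge|z|(|A|-\sqrt{|A|})$ and $V_n\le2|z|\sqrt{|A|}$.

Below, $F$ is the symmetric law with $F(|z|>y)=y^{-\alpha}$ for $y\ge1$, and $a_n=n^{1/\alpha}$.

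**Step 2: part (a).** Give each interval of $l$ integers the weight $w_l=e^{-l^\gamma}$, and let $z$ have law $F$. Each vector $(X_1,\dots,X_d)$ is compound Poisson with regularly varying jumps, so the sequence is jointly regularly varying.

An interval with $i\ge1$ points in $(-\infty,0]$ and $j\ge1$ points in $[k,\infty)$ has weight $w_{i+j+k-1}$. Its two traces have total weights at least $w_i$ and $w_j$. By (B.6), Cauchy–Schwarz and the inequality $i^\gamma+j^\gamma\le2^{1-\gamma}(i+j)^\gamma$,
$$\rho(k)^2\le\sum_{i,j\ge1}\frac{w_{i+j+k-1}^2}{w_iw_j}\le\sum_{i,j\ge1}e^{-(2-2^{1-\gamma})(i+j+k-1)^\gamma}\le Ce^{-ck^\gamma}.$$

The sequence $(T_n)$ is tight by Theorem 3, and $V_n/a_n$ is tight by Lemma 1. So (B.8) applies with $y=Ba_n$ for a large constant $B$. Let $\Gamma$ consist of the clusters with $|z|>Ba_n$ whose interval lies in $[1,n]$ and has $l=\lceil(2x+2)^2\rceil$ points. Then
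$$\liminf_nP(T_n>x)\ge\tfrac14B^{-\alpha}w_l ,$$
which proves (a).

**Step 3: hierarchical clusters.** For part (b) we may assume $r\le1$. Let $p_l=\delta r(4^{l+1})$, where $\delta\le2/5$ is an absolute constant chosen below. Then $\sum_lp_l=\infty$.

Put $A_0=\{0\}$. With probability $1-p_l$, let $A_l=A_{l-1}$. With probability $p_l$, let $A_l$ consist of $A_{l-1}$ followed by an independent copy of it. The gap between the last point of the first set and the first point of the second is independent and uniform on $\{4^l,\dots,2\cdot4^l-1\}$.

The law of $A_l$ is invariant under reflection, up to translation. By induction,
$$\operatorname{diam}A_l\le4^{l+1},\qquad E|A_l|=\prod_{i\le l}(1+p_i)\to\infty,\qquad E|A_l|^2\le2(E|A_l|)^2 .$$
The last bound uses $E|A_l|^2=(1+p_l)E|A_{l-1}|^2+2p_l(E|A_{l-1}|)^2$.

Let $\nu_L=\sum_{s\in\mathbb Z}P(s+A_L\in\cdot)$. We claim that, for small $\delta$ and all $L,k\ge1$,
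$$\Big|\int fg\,d\nu_L\Big|\le r(k)\|f\|_{L^2(\nu_L)}\|g\|_{L^2(\nu_L)}. \tag{B.9}$$
Here $f$ is a function of $A\cap(-\infty,0]$, $g$ is a function of $A\cap[k,\infty)$, and both vanish on the empty set.

**Step 4: proof of (B.9).** We use the weights from Schur's proof of Hilbert's inequality. Let $-u$ be the last point of $A$ in $(-\infty,0]$, and $k+v$ its first point in $[k,\infty)$. Put $w=\{(u+1)/(v+1)\}^{1/2}$ when both exist, and $w=0$ otherwise. By Cauchy–Schwarz and reflection, it suffices to prove
$$\int f^2w\,d\nu_L\le C\delta r(k)\int f^2d\nu_L \tag{B.10}$$
with an absolute constant $C$.

Consider the set as seen from one of its points, that is, under the law proportional to $E\sum_{x\in A_L}\mathbf 1\{A_L-x\in\cdot\}$. Induction on $L$ gives the following description. Independently for each $l\le L$, the piece of level $l-1$ containing the point has no neighbour, a left neighbour or a right neighbour, with probabilities proportional to $1-p_l$, $p_l$ and $p_l$. The neighbours are independent copies of $A_{l-1}$, attached with independent gaps.

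Condition on all left neighbours and their gaps. The right neighbours are then present independently, with probabilities $p_l'\le p_l$. The points of the right neighbour at level $l$ lie at distances in $[4^l,4^{l+1}]$ from the chosen point.

Place the chosen point at $-u$. It is the last point in $(-\infty,0]$ exactly when the first gap on its right exceeds $u$, or there is no such gap. Let $l_0\ge1$ be the least level whose gap can exceed $u$. The event forces all right neighbours below level $l_0$ to be absent. Given their absence, it has probability at least $1-p_{l_0}\ge1/2$.

So (B.10) follows if we show that $Ew\le C\delta r(k)$, for each $u$ and every choice of probabilities $p_l'\le p_l$, without this last conditioning.

Put $s=u+k$. The event $\{v<y\}$ requires a point at a distance in $[s,s+y)$. Only levels with $s\le4^{l+1}$ and $4^l<s+y$ can supply one, and these have $p_l\le\delta r(k)$. Counting such levels gives
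$$P(v<y)\le C\delta r(k)\big(1+\log(y/s)\big),\qquad y\ge s .$$

For an integer $1\le y\le s$, at most two levels are relevant. Fix one, $l$, and choose $i$ with $4^i\le y<4^{i+1}$. The neighbour at level $l$ is a union of pieces of diameter at most $4y$. Their expected number is at most
$$\max\{1,(1+\delta)^{l-i}\}\le C(s/y)^{1/4}.$$
Given everything except the gap at level $l$, each piece meets $[s,s+y)$ with probability at most $5y/4^l\le20y/s$. Therefore
$$P(v<y)\le C\delta r(k)(y/s)^{3/4},\qquad 1\le y\le s .$$

Since $u+1\le s$, these two bounds give
$$Ew\le\sum_{y\in\{1,2,4,\dots\}}(2s/y)^{1/2}P(v<y)\le C\delta r(k).$$
This proves (B.10). Taking $\delta$ small gives (B.9).

**Step 5: part (b).** Choose $L_j$ with $\lambda_j:=E|A_{L_j}|\ge2^j$, and put $d_j=4^{L_j+1}$. Fix $\eta$ with $(\alpha-1)^+<\eta<\alpha/2$. Let $\theta_j=z_j^{-\alpha}\lambda_j^{-1-\eta}$, where $z_j$ is so large that
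$$z_j^\alpha\ge d_j,\qquad2\theta_jd_j\le2^{-j}\min_{k\le d_j}\tilde r(k).$$
Define
$$\Lambda=F\otimes\nu_0+\Lambda',\qquad\Lambda'=\sum_{j\ge1}\theta_j\,\tfrac12(\delta_{z_j}+\delta_{-z_j})\otimes\nu_{L_j}.$$
Singletons cannot meet both half-lines. Hence (B.6), (B.9) and Cauchy–Schwarz over the components give $\rho\le r$. Inequality (B.7) gives $\beta\le\tilde r$.

Write $X_t=Z_t+Y_t$ according to the two parts of $\Lambda$. The $Z_t$ are i.i.d. and symmetric, with $P(|Z_0|>x)\sim x^{-\alpha}$. We show that $(Y_t)$ is negligible. For $a>0$,
$$E\Big[1\wedge a^{-2}\max_{k\le n}\Big(\sum_{t=1}^kY_t\Big)^2\Big]\le4\int1\wedge\frac{z^2|A\cap[1,n]|^2}{a^2}\,d\Lambda'. \tag{B.11}$$
Indeed, the probability that some cluster has $|z|\,|A\cap[1,n]|>a$ is at most the intensity of such clusters. For each remaining cluster, move its whole contribution to a uniformly chosen point of $A\cap[1,n]$. By Jensen's inequality this can only increase the expected squared maximum. Doob's inequality for the independent signs then gives (B.11).

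Note that $\sum_s|(s+A)\cap[1,n]|^\alpha\le n|A|^{\alpha\vee1}$ and $1\wedge x^2\le|x|^\alpha$. So the $j$th component of the integral in (B.11) is at most
$$\min\big\{2na^{-\alpha}\lambda_j^{(\alpha-1)^+-\eta},\ C_jna^{-2}\big\}.$$

With $a=a_n$, dominated convergence gives $\max_{k\le n}|\sum_{t\le k}Y_t|=o_P(a_n)$. With $n=1$ and $a\to\infty$, it gives $E[1\wedge (Y_0^2/a^2)]=o(a^{-\alpha})$. Hence $P(|Y_0|>a)=o(a^{-\alpha})$ and, by Lemma 1, $\sum_{t\le n}Y_t^2=o_P(a_n^2)$.

It follows that $(X_t)$ is jointly regularly varying. Its self-normalized process is uniformly close in probability to that of $(Z_t)$. For i.i.d. symmetric variables in a stable domain of attraction, the latter process converges in $J_1$ (Csörgő and Hu, 2012).

Finally, choose $B$ with $P(|S_n|\vee V_n\le Ba_n)\ge3/4$ for all $n$, and set
$$n_j=\big\lfloor\big(z_j\sqrt{\lambda_j/2}\,/B\big)^\alpha\big\rfloor .$$
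Then $n_j/d_j\to\infty$. Let $\Gamma_j$ consist of the clusters of the $j$th component with $A\subset[1,n_j]$ and $|A|\ge\lambda_j/2$. We have $\Lambda(\Gamma_j)\le n_j\theta_j\to0$, and
$$E\big[|A_{L_j}|;\ |A_{L_j}|\ge\lambda_j/2\big]\ge\lambda_j/2 .$$
Thus (B.8), with $\psi(x)=x^2$, gives for large $j$
$$ET_{n_j}^2\ge c\,n_j\theta_j\lambda_j\ge c\,\lambda_j^{\alpha/2-\eta}\to\infty .\qquad\blacksquare$$
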